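# Approximating Transition Independent Decentralized MDPs in Time Subexponential in the Number of Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition independence makes decentralized planning easier, but exact solution remains NP-hard. We determine almost exactly how hard approximation is when the agents share random external features and the reward is an arbitrary table, with entries in $[0,1]$, over $N$ joint histories. For a fixed number of agents and a fixed additive error, the problem can be solved in time $\exp(N^{O(\log\log\log N/\log\log N)})$. Under the Exponential Time Hypothesis, time $\exp(N^{o(1/\log\log N)})$ does not suffice for two agents and some constant error. Under the same hypothesis, approximation is therefore not NP-hard, although it is hard for NP under barely superpolynomial reductions. The algorithm rests on a structural result: a central controller that operates $N^{o(1)}$ copies of each agent gains almost nothing over agents that cannot communicate.

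## 1. Introduction

Planning for agents that cannot communicate is much harder than planning for one agent. The general decentralized Markov decision process (DEC-MDP) is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), while its centralized counterpart is an ordinary MDP (Boutilier, 1999). Becker, Zilberstein, Lesser, and Goldman (2004) proposed a model between the two. Each agent controls its own process, all agents observe external features that none can affect, and the reward depends on all of their histories.

Their coverage set algorithm is exponential in the number of reward interactions. Later methods use bilinear programming (Petrik & Zilberstein, 2009) or heuristic search (Dibangoye, Amato, & Doniec, 2012). Becker et al. found that near-optimal policies appeared long before optimality could be proved, and asked how much of this was due to their test domain. We study the corresponding worst-case question: does independence alone make approximation easier?

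The answer is known for one step. If private observations may be correlated, the problem is a two-prover game, and approximation is NP-hard by the PCP theorem (Arora, Lund, Motwani, Sudan, & Szegedy, 1998). If they are independent, it is a *free game*. Aaronson, Impagliazzo, and Moshkovitz (2014) approximate free games of size $N$ in time $N^{O(\log N)}$ and give a nearly matching conditional lower bound. Brandão and Harrow (2013) obtain the same running time by an entropy argument. For recent work on this case, see Bernasconi, Castiglioni, Celli, and Farina (2026) and Golowich (2026).

Applying such a sampling argument at every step multiplies the sample size at every step, which loses the advantage over long horizons. To our knowledge, no bound of the form $\exp(N^{o(1)})$ was known for the sequential problem. We prove one for a fixed number of agents and fixed error, together with a conditional lower bound that nearly matches it. Throughout, $N$ counts joint histories. It is not the size of a compact Markov description.

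Several tools are borrowed. Sampling followed by best responses is the method of Aaronson et al. Conditioning until entropy stops falling is used by Barak, Raghavendra, and Steurer (2011) and by Brandão and Harrow. One step uses a sequential coupling in the manner of Marton (1996). The lower bound adapts the sum-check and multilinear extension techniques of Lund, Fortnow, Karloff, and Nisan (1992) and Babai, Fortnow, and Lund (1991). The main contribution is the upper bound, whose analysis proceeds by rounds of decreasing sample size, each covering the whole horizon.

### 1.1 Problem Description

Consider rovers that work at distant sites under the same weather. Each sees the weather and the outcomes of its own experiments. The value of the mission may depend on everything that happens.

A central planner would overestimate this value, because it could adapt one rover's actions to another's luck. Suppose instead that it controls $K$ copies of each rover and is paid for a randomly chosen team. It can still adapt to luck, but it must serve all the copies at once. We show that its advantage falls below any fixed $\varepsilon$ for some $K=N^{o(1)}$.

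In the proof, a real agent tries to imitate a random copy. One attempt succeeds with modest probability, governed by how much extra information a larger sample of copies reveals about that copy. A failed attempt can be stopped before coarser tests detect it, so the agent can try again with smaller samples. A history holds only $O(\log N)$ bits, so the attempts cannot all be unlikely to succeed.

Section 2 defines the model and proves the lower bound. Section 3 presents and analyzes the algorithm. Section 4 lists what remains open.

## 2. Formal Problem Description

**Definition 1** *A* **tabular transition independent DEC-MDP** *has $n$ agents and $L$ periods. In period $j$:*

- *An external state is drawn from a finite set $S_{0,j}$, with probabilities depending only on earlier external states. Every agent observes it.*
- *Each agent $i$ privately observes a state from a finite set $S_{i,j}$. These states are drawn independently, with probabilities depending only on the external history and that agent's own history.*
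- *Each agent $i$ chooses an action from a finite set $A_{i,j}$.*

*The final reward is $R(c,h_1,\dots,h_n)\in[0,1]$, where $c$ is the external history and $h_i$ lists agent $i$'s states and actions. The* **size** *is*
$$N=\prod_j |S_{0,j}|\prod_i |S_{i,j}||A_{i,j}|.$$

Every period has at least one set that is not a singleton. Probabilities and rewards are rational and listed explicitly. Running times omit factors polynomial in their bit length. We write $\log$ for the binary logarithm.

**Definition 2** *A* **local policy** *chooses an agent's action from the external history and its own history so far. The* **global value** *of a joint policy is its expected reward. The maximum global value is $\mathrm{OPT}$.*

### 2.1 Expressiveness of the Model

Recording histories in the states turns Definition 1 into a polynomial-size instance of the model of Becker et al., with one reward constraint per joint history. Conversely, any finite-horizon instance of their model can be unrolled into this form, although $N$ is then exponential in the horizon. Hidden local states are also covered, since probabilities may depend on the whole local history.

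Becker et al. evaluate a joint policy by multiplying event probabilities across agents. This equals the expected reward when the external features evolve deterministically. Random external features correlate the agents, so we use the expected reward itself.

### 2.2 Complexity Analysis

The Exponential Time Hypothesis (ETH) says that deterministic algorithms for 3SAT on $v$ variables need time $2^{\Omega(v)}$ (Impagliazzo & Paturi, 2001). We use the PCP theorem in the following form. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses (Arora et al., 1998).

**Theorem 1** *For two agents, distinguishing $\mathrm{OPT}=1$ from $\mathrm{OPT}\le1-\varepsilon_0/4$ is hard for NP under reductions that take time $s^{O(\log\log s)}$ on inputs of length $s$. Under ETH, it cannot be done in deterministic time $\exp(N^{o(1/\log\log N)})$.*

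**Proof.** Take a formula from the PCP theorem. Index its variables by $\{0,1\}^\ell$, where $\ell=O(\log s)$, and choose a prime $q\in[2\ell,4\ell]$. The external states are independent uniform elements $c_1,\dots,c_\ell$ of $\mathbb F_q$.

Agent 1 first observes a random clause and claims values for its variables. For each of these variables it then announces affine functions $g_1,\dots,g_\ell$ on $\mathbb F_q$, announcing $g_j$ just before $c_j$ is revealed. Agent 2 finally announces $v\in\mathbb F_q$. A claim that variable $z$ has value $a$ is *accepted* if
$$g_1(z_1)=a,\qquad g_{j+1}(z_{j+1})=g_j(c_j)\quad(j<\ell),\qquad g_\ell(c_\ell)=v.$$
The reward is 1 if the claims satisfy the clause and are all accepted, and 0 otherwise. The size is $N=s^{O(1)}q^{O(\ell)}=s^{O(\log\log s)}$.

If the formula is satisfiable, let $f$ be the multilinear extension of a satisfying assignment. The announcements $g_j(y)=f(c_1,\dots,c_{j-1},y,z_{j+1},\dots,z_\ell)$ and $v=f(c)$ earn 1.

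Otherwise, fix a deterministic policy for agent 2, and let $A(z,a)$ be the best acceptance probability of a single claim. Run optimal strategies for $(z,0)$ and $(z,1)$ on the same external history. We may assume that both satisfy all equations before the last. Distinct affine functions agree at no more than one point, so both claims are accepted with probability at most $\ell/q\le1/2$. Thus $\min_aA(z,a)\le3/4$.

Assign each variable a value maximizing $A(z,\cdot)$. On a clause that this assignment violates, agent 1 must claim the other value for some variable, and so earns at most $3/4$. Hence $\mathrm{OPT}\le1-\varepsilon_0/4$.

Finally, $N^{o(1/\log\log N)}=s^{o(1)}$, which gives the second assertion. □

## 3. Replica Algorithm

The algorithm has three parts:

1. Solve a centralized MDP with $K$ copies of every agent.
2. Simulate its optimal policy once over the tree of external histories.
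3. Replace the copies of each agent, in turn, by one agent playing a best response.

Sections 3.2–3.5 show that a good response always exists. Their constructions are used only in the analysis.

### 3.1 Creating the Replicated MDP

**Definition 3** *The* **replicated MDP** *has $K$ copies of each agent. They share the external history and otherwise make independent transitions. One controller observes and controls them all. The reward is the average of $R$ over the $K^n$ ways to select one copy of each agent. The optimal value is $V_K$.*

Running the same local policy on all copies of an agent shows that $V_K\ge\mathrm{OPT}$.

Fix an optimal controller. At every node of the tree of external histories, extend the simulation at its parent by one period. We call the result the **replica tree**. Along a random external history, it has the law of a run of the replicated MDP.

### 3.2 Virtual and Partial Policies

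Fix an agent and write its states and actions in binary, decoding unused codes arbitrarily. After padding, its history consists of $T=\lceil2\log N\rceil$ bits, called *moves*. Each position holds either an *action move* or a *chance move*.

Let $F_t$ be the replicated run up to and including move $t$ of this agent's copies. Let $C_t$ be the external history at that point, and put $F=F_T$ and $C=C_T$. We use only these properties:

- $F_t$ determines $F_{t-1}$ and $C_t$.
- $C_t$ determines $C_{t-1}$, and $C$ takes at most $2^T$ values.
- A chance move after prefix $x$ has a prescribed distribution $\kappa_t(\cdot\mid x)$, determined by $C_t$.

Unless stated otherwise, a *measure* is a real function on a finite set, determined by $F$. A measure on $\{0,1\}^t$ is **adapted** if $F_t$ determines it. We write $\sigma^-$ for the marginal that deletes the last bit, and $(\kappa_t\sigma)(xa)=\kappa_t(a\mid x)\sigma(x)$. A *sample* from a probability measure is drawn independently of everything else given $F$. Distances between laws are $L_1$ distances.

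**Definition 4** *A* **test with $b$ bits** *is a random variable $Y$ with at most $2^b$ values, jointly distributed with $F$ in any way. For a signed measure $\sigma$, let*
$$\|\sigma\|_b=\sup_Y\mathbb E\big\|\mathbb E[\sigma\mid Y]\big\|_{L_1}.$$

Thus $\|\sigma-\sigma'\|_b$ bounds the distance between the joint laws of a test with a sample from $\sigma$ and with a sample from $\sigma'$. This seminorm is at most $\mathbb E\|\sigma\|_{L_1}$ and does not increase under marginalization. Appending $C$ to a test gives $\|\kappa_t\sigma\|_b\le\|\sigma\|_{b+T}$. For every function $U$ of $F$,
$$\|\mathbb E[\sigma\mid U]\|_b\le\|\sigma\|_b,\tag{1}$$
because a test can be redrawn from its conditional law given $U$.

**Definition 5** *A* **virtual policy** *$P$ consists of adapted probability measures $P_t$ on $\{0,1\}^t$ with $P_t^-=P_{t-1}$. It is* **$(b,\delta)$-fair** *if $\|P_t-\kappa_tP_{t-1}\|_b\le\delta$ at every chance move.*

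The empirical distribution of the copies is a virtual policy. A real agent cannot simply follow it, because the agent's own chance moves are independent of the run.

**Definition 6** *A* **partial policy** *$G$ consists of adapted nonnegative measures $G_t$ such that $G_0=1$,*
$$Z_t:=G_{t-1}-G_t^-\ge0,$$
*and $G_t=\kappa_tG_t^-$ at chance moves. Its* **mass** *is $\mathbb E\|G_T\|_{L_1}$. It is* **$(b,\delta)$-covered** *if there are adapted measures $M_t\ge G_t$ with $\|M_t-P_t\|_b\le\delta$ for all $t$.*

A partial policy can be executed by a real agent that sees $F_t$ before move $t$. The agent may stop before any move, and $Z_t$ is the mass that stops before move $t$. We seek a covered partial policy with mass near 1.

The construction proceeds in rounds. We fix $\varepsilon\in(0,1)$ and take $T$ sufficiently large. In each round,
$$2^{-\sqrt T}\le\delta\le2^{-\sqrt T/2},\qquad\Gamma=2^{5\sqrt T},\qquad b\ge\Gamma^5.$$
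A quantity is **small** if it is at most $T^c\delta$ for an absolute constant $c$. Small quantities are $o(1)$ as $T\to\infty$.

We write $H$ for entropy and $I$ for mutual information, and use two standard facts.

- *Pinsker's inequality:* laws with relative entropy at most $\eta$ are within distance $2\sqrt\eta$.
- *Continuity:* if $(X,Y)$ and $(X',Y)$ have laws at small distance, and $X,X'$ have at most $2T$ bits, then $|H(X\mid Y)-H(X'\mid Y)|$ is small.

Continuity follows by coupling given $Y$ and applying Fano's inequality, since $\log(1/\delta)\le\sqrt T$.

**Lemma 1** *Let $X$ have at most $a$ bits, let $W$ be a finite random variable, and let $U$ be a function of $W$. For any $\beta>0$, there is a function $U^+$ of $W$, consisting of $U$ and at most $a\beta/\delta^2$ further bits, such that*
$$I(X;Y\mid U^+)\le\delta^2$$
*for every $Y$ with $\beta$ bits that is independent of $X$ given $W$.*

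**Proof.** Start with $U^+=U$. If some $Y$ violates the inequality, represent it as a function of $W$ and an independent seed. Some fixed seed gives at least as much conditional mutual information. Append that function to $U^+$. This lowers $H(X\mid U^+)$ by more than $\delta^2$, so it happens at most $a/\delta^2$ times. □

We say that $U^+$ *saturates* $X$ against $\beta$ bits.

**Lemma 2** *Let $X,X^1,X^2,\dots$ be samples from a probability measure $\sigma$ on at most $2^{2T}$ points. Put*
$$\phi(k)=H(X\mid X^1,\dots,X^k),\qquad\psi_\sigma(k)=\frac1kH(X^1,\dots,X^k).$$

*(a) Both functions are nonincreasing, and $2\psi_\sigma(2k)-\psi_\sigma(k)\le\phi(k)\le\psi_\sigma(k)$.*

*(b) If $W$ is a randomized function of $(F,X^1,\dots,X^k)$, then for $j\ge1$,*
$$I(X;W\mid X^1,\dots,X^k)\le\phi(k)-\phi(k+j)+H(W)/j.$$

*(c) If $W$ is a randomized function of $F$, then $\psi_\sigma(k)\le H(X\mid W)+H(W)/k$.*

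*(d) If $\|\sigma-\sigma'\|_{2Tk}$ is small, so is $|\psi_\sigma(k)-\psi_{\sigma'}(k)|$.*

**Proof.** Conditioning reduces entropy, and $\psi_\sigma(k)$ is the average of $\phi(0),\dots,\phi(k-1)$. This gives (a).

For (b), the chain rule gives an $i$ with $0\le i<j$ and $I(X;W\mid X^1,\dots,X^{k+i})\le H(W)/j$. The $i$ extra samples reveal at most $\phi(k)-\phi(k+j)$ bits about $X$.

Part (c) follows from $H(X^1,\dots,X^k)\le H(W)+kH(X\mid W)$.

For (d), replace the samples one at a time, using the others as the test. By continuity, each replacement changes the joint entropy by a small amount. Divide by $k$. □

### 3.3 Marking the Stopped Mass

In this section and the next, $P$ is $(b,\delta)$-fair and $G$ is $(b,\delta)$-covered. We first describe how the stopped mass would have to continue in order to reproduce $P$.

A **marked history** has $2T$ bits. Position $2t$ holds move $t$. Position $2t-1$ holds a flag, which is 1 if the policy has stopped before move $t$. Once a flag is 1, all later flags are 1. The **entry** is the prefix ending with the first flag equal to 1, or the whole string if there is none. Running $G$ gives a probability measure on entries. A measure on marked prefixes of length $u$ is adapted if $F_{\lceil u/2\rceil}$ determines it.

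**Lemma 3** *There are adapted probability measures $\pi_u$ on marked prefixes with the following properties. Put $\rho=\pi_{2T}$, let $\rho_u$ be its marginals, and let $\approx$ denote small distance in $\|\cdot\|_{b/\Gamma}$.*

*(a) $\pi_u^-\approx\pi_{u-1}$ and $\rho_u\approx\pi_u$.*

*(b) With flags erased, $\rho_{2t}\approx P_t$.*

*(c) The entry measures of $\rho$ and $G$ are $\approx$.*

*(d) At chance moves, $\rho_{2t}\approx\kappa_t\rho_{2t-1}$.*

**Proof.** We work with tests of $2b/\Gamma$ bits until the last step.

Use Lemma 1 to choose successive functions $U_t$ of $F_t$. Each contains $U_{t-1}$ and $C_t$, and saturates a pair of samples from $P_t$ and $G_t$ against $2b/\Gamma$ bits. The missing mass of $G_t$ is placed on an extra symbol. Every $U_t$ has at most $b$ bits. For $\sigma\in\{P_t,G_t\}$ and every test $Y$ of this size,
$$\mathbb E\big\|\mathbb E[\sigma\mid U_t,Y]-\mathbb E[\sigma\mid U_t]\big\|_{L_1}\le2\delta.\tag{2}$$
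Hence $\mathbb E[\sigma\mid U_t]\approx\sigma$. By (1), also $\mathbb E[\sigma\mid U_{t+1}]\approx\sigma$. It follows that $\mathbb E[Z_t\mid U_t]\approx Z_t$.

Let $D_t=P_t-G_t$, and take the positive parts
$$\nu_t=(\mathbb E[D_t\mid U_t])_+,\qquad\nu'_t=(\mathbb E[D_{t-1}\mid U_t])_+.$$
Since $G$ is covered, each discarded negative part has expected mass at most $\delta$.

We divide $\nu_t$ among the stopping times $s\le t$ recursively:
$$v_t(s,x)=\theta_{t-1}(s\mid x)\,\nu'_t(x)\quad(s<t),\qquad v_t(t,x)=\mathbb E[Z_t(x)\mid U_t],$$
$$\theta_t(s\mid xa)=\frac{v_t(s,x)}{\sum_{s'}v_t(s',x)},\qquad\mu_t(s,xa)=\theta_t(s\mid xa)\,\nu_t(xa).$$
If the denominator is zero, $\theta_t$ puts all its weight on $s=t$.

Since $D_t^-=D_{t-1}+Z_t$, the measures $\mu_t^-$ and $v_t$ have small expected distance. On $s<t$, the difference $v_t-\mu_{t-1}$ equals, up to small expected $L_1$ error,
$$\mathbb E\big[\theta_{t-1}\cdot(D_{t-1}-\mathbb E[D_{t-1}\mid U_{t-1}])\ \big|\ U_t\big].$$
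The weights $\theta_{t-1}$ sum to 1 over $s$ and are determined by $U_{t-1}$. By (1) and (2), this expression is $\approx0$. Therefore $\mu_t^-\approx\mu_{t-1}$ on $s<t$, and $\mu_t^-(t,\cdot)\approx Z_t$.

Let $\hat\pi_{2t}$ equal $G_t$ on prefixes whose flags are all 0, and $\mu_t(s,\cdot)$ on those whose first flag equal to 1 is flag $s$. We have shown that deleting its last two bits gives a measure $\approx\hat\pi_{2t-2}$. Erasing its flags gives $G_t+\nu_t\approx P_t$.

Testing whether the total mass exceeds 1 shows that $\mathbb E\big|\|\hat\pi_{2t}\|_{L_1}-1\big|$ is small. Normalize $\hat\pi_{2t}$ to obtain $\pi_{2t}$, using any distribution on marked prefixes when the mass is zero. Put $\pi_{2t-1}=\pi_{2t}^-$. Summing errors over positions proves (a)–(c).

At a chance move, $G_t=\kappa_tG_t^-$. By fairness with test $U_t$, the measure $\nu_t$ satisfies the same equation up to small expected $L_1$ error. So does $\mu_t$, because $\theta_t(s\mid xa)$ does not depend on $a$. The equation thus holds approximately for $\pi_{2t}$, and (a) transfers it to $\rho$. Multiplication by $\kappa_t$ costs $T\le b/\Gamma$ test bits. This proves (d). □

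### 3.4 Finding a Continuation

A **continuation** of $G$ is a distribution on marked histories generated as follows. Run $G$ until it stops. Afterwards keep the flags at 1, draw chance moves from $\kappa$, and draw action moves from any specified conditional probabilities. These last positions are **free**. The continuation is adapted if $F_t$ determines the probabilities used for move $t$.

We will find a continuation that resembles $\rho$, and an adapted continuation that overlaps it substantially. The overlap is controlled by the following quantity. For distributions $\alpha,\beta$ on $\{0,1\}$, with $\beta$ strictly positive, put
$$\eta=1-\sum_a\sqrt{\alpha(a)\beta(a)},\qquad d(\alpha,\beta,a)=\eta+\Big(\ln\frac{\alpha(a)}{\beta(a)}-1\Big)_+.$$

**Lemma 4** *The quantity $d(\alpha,\beta,a)$ does not decrease as $\beta(1)$ moves away from $\alpha(1)$ in either direction. If $a\sim\alpha$ and $y=\beta(a)/\alpha(a)$, then*
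$$\mathbb E[\sqrt y\,e^{d/4}]\le1,\qquad\mathbb E[y^{-1}e^{-18d}]\le1.$$

**Proof.** Both terms of $d$ have the stated monotonicity. Let $z=d-\eta$. Checking $y\ge1/e$ and $y<1/e$ separately gives
$$\sqrt y\,e^{z/4}\le\sqrt y+\tfrac13(1-\sqrt y)^2,\qquad y^{-1}e^{-z}=\min(1/y,e)\le2-y+8(1-\sqrt y)^2.$$
We have $\mathbb E\sqrt y=1-\eta$, $\mathbb E(1-\sqrt y)^2\le2\eta$, and $\mathbb E(1-y)\le2\eta$. The two right sides thus have expectations at most $1-\eta/3$ and $1+18\eta$. Both claims follow. □

Let $\phi$ and $\psi$ be the functions of Lemma 2 for $\rho$, and let $\lambda=\lceil\log T\rceil^2$.

**Lemma 5** *Suppose $b'\ge T$, $1\le f\le\log T$, and an integer $k_0$ satisfies*
$$\Gamma b'\le k_0,\qquad2\lambda k_0\le b/\Gamma^3,\qquad\psi(k_0)-\phi(\lambda k_0)\le f.$$
*Then there are a variable $Y$, a continuation $\tilde\rho$ determined by $(F,Y)$, and an adapted continuation $Q$, such that:*

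*(a) $\|\mathbb E[\tilde\rho\mid F]-\rho\|_{b'}$ is small.*

*(b) For $\tilde X$ drawn from $\tilde\rho$, with probability at least $1-\varepsilon/4$,*
$$Q(\tilde X)\ge2^{-O(f/\varepsilon)}\tilde\rho(\tilde X).$$

**Proof.**

**1. The target.** Put $k_1=\lfloor\delta^2k_0\rfloor$. For $j\le2k_0$, the average of $\phi(k)-\phi(k+j)$ over integers $k\in[k_0,\lambda k_0/2]$ is at most $4jf/(\lambda k_0)$, by telescoping. Markov's inequality gives one such $k$ with
$$\phi(k)-\phi(k+2k_0)=o(1),\qquad\phi(k)-\phi(k+k_1)\le\delta^2.\tag{3}$$

Let $Y$ consist of $k$ samples from $\rho$, and put $r=\mathbb E[\rho\mid Y]$. Let $r_u$ be its conditional distribution at position $u$. On null prefixes, define $r_u$ in any way that respects the rule for flags. Let $\tilde\rho$ be the continuation that uses $r_u$ at free positions.

Given $(F,Y)$, independently draw $X\sim\rho$, $X^\circ\sim r$, and $\tilde X\sim\tilde\rho$. Below, $W$ denotes a randomized function of $(F,Y)$. By (3) and Lemma 2(b),
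$$I(X;W\mid Y)\le2\delta^2\quad\text{if }W\text{ has at most }b'\text{ bits}.\tag{4}$$

We claim that whenever $W$ has at most $b/\Gamma^2$ bits, the laws of $(X^\circ,Y,W)$ and $(\tilde X,Y,W)$ are each within
$$2\sqrt{I(X;W\mid Y)}+\text{a small amount}\tag{5}$$
of the law of $(X,Y,W)$. For $X^\circ$ this is Pinsker's inequality. For $\tilde X$, make three changes to $X$.

First, redraw everything after the entry using $r$. The relative entropy of the original law with respect to the new one is at most $I(X;W\mid Y)$. Second, draw the entry from $G$. This change is small by Lemma 3(c).

Third, use $\kappa$ instead of $r_u$ at the remaining chance moves. By a move-by-move coupling, this costs at most the expected sum of the distances between these conditional distributions. The sum is at most $2T$ and depends only on the history, $Y$, and $C$. By (4) with $W=C$, the first two changes alter its expectation by a small amount. Along $X$ its expectation is small: given $(Y,C)$ and the prefix, the next move's law is close on average to $\kappa$ by Lemma 3(d), and to $r_u$ by (4).

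This proves (5). Together, (4) and (5) prove (a).

**2. The adapted continuation.** For each position $u$, let $S_u$ consist of $k_0$ fresh samples from $\pi_u$. Let $p_u(\cdot\mid w,S_u)$ be the conditional law of the last bit of one further sample, given its prefix $w$ and $S_u$. Round both probabilities to positive multiples of $T^{-2}$, keeping each at least $1-2T^{-2}$ times its original value.

By exchangeability and the chain rule, the entropy of that last bit, given its prefix and $S_u$, is at most
$$\psi_{\pi_u}(k_0+1)-\psi_{\pi_u^-}(k_0+1).$$
Lemmas 2(d) and 3(a) make these bounds telescope up to small error. The rounded log loss is at most $2\log T$, so Lemma 3(a) lets us replace the further sample by $X_{\le u}$. Therefore
$$\sum_u\mathbb E\log\frac1{p_u(X_u\mid X_{<u},S_u)}\le\psi(k_0)+o(1).\tag{6}$$

Let $q_u(1\mid w)$ be the smallest median of $p_u(1\mid w,S_u)$ given $F$, and let $Q$ use $q_u$ at free positions. Since $\pi_u$ is adapted, so is $Q$.

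**3. Coupling the samples.** Together, the sets $S_u$ may reveal much more than $Y$. We construct substitutes that are almost the prefixes of a single set.

Let $V$ record $\tilde X$ and all the values $q_u(1\mid\tilde X_{<u})$. The tuple consisting of $V$, $X$, and one sample from each $\pi_u$ has $O(T^2)$ bits. By Lemma 1, extend $Y$ to a function $Y^+$ of $(F,Y)$ that saturates this tuple against $2Tk_0$ bits. Then $Y^+$ has at most $b/\Gamma^2$ bits.

Let $\mathbf X$ consist of $k_0$ fresh samples from $\rho$. Given $Y^+$ and its preceding coordinates, each coordinate of $S_u$ has a law within $2\delta$, on average, of $\mathbb E[\pi_u\mid Y^+]$. The same holds for the tuple of prefixes $\mathbf X_{\le u}$ and $\mathbb E[\rho_u\mid Y^+]$. These two conditional means have small expected distance by Lemma 3(a).

Given $Y^+$, couple the two tuples by maximally coupling their coordinates in order. Each coordinate disagrees with small probability. Use this coupling and fresh randomness to draw $S_u^*$ given $(Y^+,\mathbf X_{\le u})$. Then $(Y^+,S_u^*)$ has exactly the law of $(Y^+,S_u)$. Applying saturation to both shows that
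$$(V,X,Y^+,S_u^*)\ \text{ and }\ (V,X,Y^+,S_u)\ \text{ have laws within }4\delta.\tag{7}$$

The family $S^*=(S_u^*)_u$ is determined by $\mathbf X$ and a record $\Xi$ of the disagreements. This record has $2Tk_0$ fields of at most $2T+1$ bits, each blank except with small probability. Hence $H(\Xi)/k_0$ is small. The chain rule, Lemma 2(b), and (3) give
$$I(X;S^*\mid Y)\le\phi(k)-\phi(k+2k_0)+H(\Xi)/k_0=o(1).\tag{8}$$
Since $S^*$ has at most $b/\Gamma^2$ bits, (5) applies. We may therefore interchange $X$, $X^\circ$, and $\tilde X$, jointly with $(Y,S^*)$, at a cost of $o(1)$ in probability.

**4. The substitutes predict well.** Put
$$p^*(w)=\prod_up_u(w_u\mid w_{<u},S_u^*),\qquad\xi(w)=\log\frac{r(w)}{p^*(w)}.$$
By (6) and (7), $\mathbb E\xi(X)\le\psi(k_0)-\phi(k)+o(1)\le f+o(1)$.

Let $r'$ be the law of $X$ given $(Y,S^*)$. At $X$, each of $\log(r'/p^*)$ and $\log(r'/r)$ is below $-z$ with probability at most $2^{-z}$. Their negative parts thus have means at most $\log e$. Their difference is $\xi(X)$, and the second has mean $o(1)$ by (8). It follows that $\mathbb E[\xi(X)_+]\le f+3$.

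Set $\gamma=\varepsilon/48$. Markov's inequality and the interchange above give
$$\Pr[\xi(X^\circ)>(f+3)/\gamma]\le\gamma+o(1).$$

For a history $w$, define
$$d_u^*(w)=d\big(r_u(\cdot\mid w_{<u}),\ p_u(\cdot\mid w_{<u},S_u^*),\ w_u\big).$$
Given $(Y,S^*)$, the history $X^\circ$ has law $r$. Iterating the first inequality of Lemma 4 yields
$$\mathbb E\Big[2^{-\xi(X^\circ)/2}\exp\Big(\tfrac14\sum_ud_u^*(X^\circ)\Big)\Big]\le1.$$
Apply Markov's inequality, discard the positions that are not free, and replace $X^\circ$ by $\tilde X$. For some $A=O(f/\gamma)$,
$$\Pr\Big[\sum_{u\text{ free}}d_u^*(\tilde X)>A\Big]\le2\gamma+o(1).\tag{9}$$

**5. The medians predict well.** At free positions of $\tilde X$, put
$$d_u=d\big(r_u(\cdot\mid\tilde X_{<u}),\ q_u(\cdot\mid\tilde X_{<u}),\ \tilde X_u\big),$$
and put $d_u=0$ elsewhere. These numbers are determined by $(V,Y^+)$.

Given $(F,Y,\tilde X)$, the prediction from the original samples $S_u$ lies weakly on each side of its median with probability at least $1/2$. By the monotonicity in Lemma 4, its $d$-value is at least $d_u$ with probability at least $1/2$. The same then holds given $(V,Y^+)$. By (7), outside a set of values of $(V,Y^+)$ of small probability,
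$$\Pr[d_u^*(\tilde X)\ge d_u\mid V,Y^+]\ge1/3\quad\text{for all }u.$$

For such a value, $\sum_ud_u\mathbf 1[d_u^*(\tilde X)\ge d_u]$ is at most $\sum_ud_u$ and has conditional mean at least a third of that. It is therefore at least $\frac16\sum_ud_u$ with conditional probability at least $1/5$. With (9),
$$\Pr\Big[\sum_ud_u>6A\Big]\le10\gamma+o(1)\le11\gamma.$$

The continuations $\tilde\rho$ and $Q$ differ only at free positions. Iterating the second inequality of Lemma 4 gives
$$\mathbb E\Big[\frac{\tilde\rho(\tilde X)}{Q(\tilde X)}\,e^{-18\sum_ud_u}\Big]\le1.$$
Hence $\tilde\rho(\tilde X)/Q(\tilde X)\le e^{108A}/\gamma$ with probability at least $1-12\gamma$. This proves (b). □

### 3.5 Completing the Policy

**Lemma 6** *Under the hypotheses of Lemma 5, suppose $G$ has mass at most $1-\varepsilon$. Then there is a $(b',\delta')$-covered partial policy, with $\delta'$ small, whose mass exceeds that of $G$ by at least $(\varepsilon^2/8)2^{-O(f/\varepsilon)}$.*

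**Proof.** Let $\tilde M_t=\mathbb E[\tilde\rho_{2t}\mid F_t]$. Define $G'$ as follows. Run $G$. When it stops, continue according to $Q$ with probability $\varepsilon/4$. During the continuation, stop before any move $t$ that would create a marked prefix $w$ with
$$(\varepsilon/4)\,Q_{2t}(w)>\tilde M_t(w).\tag{10}$$
At a chance move, both sides contain the same factor $\kappa_t$. The decision to stop is then independent of the outcome, so $G'$ is a partial policy.

On prefixes whose flags are all 0, $\tilde M_t=G_t$. On the others, the stopping rule keeps the continuing mass at most $\tilde M_t$. Erasing flags from $\tilde M_t$ therefore gives an adapted measure above $G'_t$. By (1) and Lemmas 3(b) and 5(a), its distance from $P_t$ in $\|\cdot\|_{b'}$ is small.

It remains to bound the gain. The ratio $Q_{2t}/\tilde M_t$ is the likelihood ratio between the laws of $(F_t,w_{\le2t})$ under $Q$ and under $\tilde\rho$. Along $\tilde X$ it is a nonnegative supermartingale starting at 1. Thus (10) ever holds with probability at most $\varepsilon/4$.

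The history $\tilde X$ has a flag equal to 1 with probability at least $\varepsilon$. So with probability at least $\varepsilon/2$, it has such a flag, never triggers (10), and satisfies Lemma 5(b). Summing over these histories, the added mass is at least $(\varepsilon/4)(\varepsilon/2)2^{-O(f/\varepsilon)}$. □

**Theorem 2** *There is an absolute constant $c_1$ with the following property. Fix $\varepsilon\in(0,1)$, take $T$ sufficiently large, and put*
$$m=\frac{c_1}{\varepsilon}\cdot\frac{T\log\log T}{\log T}.$$
*If $P$ is $(2^m,2^{-\sqrt T})$-fair, then some $(T,\varepsilon)$-covered partial policy has mass at least $1-\varepsilon$.*

**Proof.** Let $J=\lceil T^{1/4}\rceil$, and let $c$ be an absolute constant such that $\delta'\le T^c\delta$ in Lemma 6. For $0\le j\le J$, put
$$b_j=2^{m(1-j/(2J))},\qquad\delta_j=T^{cj}2^{-\sqrt T}.$$
These satisfy the conventions of Section 3.2. We maintain a $(b_j,\delta_j)$-covered partial policy, starting with the one that stops immediately.

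Let $\Phi(b)$ be the infimum of $H(X\mid Y)$ over tests $Y$ with $b$ bits, where $X$ is a sample from $P_T$. This function is nonincreasing, lies in $[0,T]$, and is the same in every round. Call round $j$ *good* if
$$\Phi(b_{j+1})-\Phi(b_j)\le2T/J.$$
At least $J/2$ rounds are good. In the others, leave the policy unchanged.

In a good round, put $b=b_j$ and $b'=b_{j+1}$, and construct $\rho$ by Lemma 3. Consider the sample sizes $\ell_i=\lceil\Gamma b'\rceil(2\lambda)^i$ for $0\le i\le i^*$, where $i^*$ is maximal subject to $\ell_{i^*}\le b/\Gamma^3$. Since $\log\Gamma=o(m/J)$,
$$i^*=\Omega\Big(\frac m{J\log\log T}\Big).$$

The flags take only $T+1$ values. Lemmas 2(c) and 3(b), with continuity, give
$$\psi(\ell_0)\le\Phi(b')+\log(T+1)+2.$$
Using $\ell_{i^*}$ samples as a test gives $\psi(\ell_{i^*})\ge\phi(\ell_{i^*})\ge\Phi(b)-1$. Thus $\psi$ falls by $O(T/J)$ over the whole sequence. By averaging and Lemma 2(a), some $k_0=\ell_i$ with $i<i^*$ satisfies
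$$\psi(k_0)-\phi(\lambda k_0)\le2\big(\psi(k_0)-\psi(2\lambda k_0)\big)=O\Big(\frac{T\log\log T}{m}\Big)=O\Big(\frac{\varepsilon\log T}{c_1}\Big).$$

Take this last bound as $f$, and choose $c_1$ large enough. While the mass is at most $1-\varepsilon$, Lemma 6 increases it by at least $T^{-1/8}$ in every good round. Since $(J/2)T^{-1/8}>1$, the mass must reach $1-\varepsilon$. Finally, $b_J\ge T$ and $\delta_J\le\varepsilon$. □

### 3.6 Selecting the Joint Policy

Fix the replica tree and process the agents in order. When agent $i$ is processed, earlier agents use their selected policies. Each later agent is represented by a uniformly random copy at the leaf reached by the external history. Select a local policy for agent $i$ that maximizes the expected reward. This is a single-agent dynamic program of size polynomial in $N$.

**Theorem 3** *There is an absolute constant $c_0$ such that, for all $n$ and $\varepsilon\in(0,1)$, all $N\ge N_0(n,\varepsilon)$, and*
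$$K\ge N^{(c_0n/\varepsilon)\,\log\log\log N/\log\log N},$$
*every tabular instance with $n$ agents and size $N$ satisfies*
$$\mathrm{OPT}\le V_K\le\mathrm{OPT}+\varepsilon.$$
*Averaged over the replica tree, the selected joint policy has global value at least $V_K-\varepsilon$.*

**Proof.** Put $\varepsilon'=\varepsilon/(3n)$. Fix agent $i$, and let $P_t$ be the empirical distribution of its copies' first $t$ moves.

At a chance move, the copies' outcomes are independent given the past. For a fixed function $g$ with values in $[-1,1]$, Hoeffding's lemma shows that $\langle g,P_t-\kappa_tP_{t-1}\rangle$ is centered and subgaussian with variance proxy $1/K$. A test with $b$ bits selects among at most $2^b$ such functions. The standard bound on the expected maximum gives
$$\|P_t-\kappa_tP_{t-1}\|_b\le\sqrt{2b/K}.$$
For $c_0$ large enough, Theorem 2 therefore applies with error $\varepsilon'$. Let $G$ be the resulting partial policy, covered by $M$, and complete it arbitrarily after it stops.

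Once the replica tree is fixed, $F_t$ is determined by the external history so far. The completed policy is thus a valid randomized local policy. Given the tree and the external history, its law depends only on $F$ and is independent of the other agents' histories.

The external history and those other histories form a test $Y$ with at most $\log N\le T$ bits. Write $R_Y$ for the reward as a function of agent $i$'s history. Since $\mathbb E\|M_T\|_{L_1}\le1+\varepsilon'$, the completed policy earns at least
$$\mathbb E\langle G_T,R_Y\rangle\ \ge\ \mathbb E\langle M_T,R_Y\rangle-2\varepsilon'\ \ge\ \mathbb E\langle P_T,R_Y\rangle-3\varepsilon'.$$
The last expectation is the value before agent $i$ is processed. The best response does at least as well as the completed policy on every replica tree.

The value starts at $V_K$ and loses at most $3\varepsilon'$ per agent. At the end all agents use local policies, so it is at most $\mathrm{OPT}$. □

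### 3.7 Running Time

**Corollary 1** *For fixed $n$ and $\varepsilon$, the value of a tabular instance can be approximated within $\varepsilon$ in deterministic time*
$$\exp\big(N^{O(\log\log\log N/\log\log N)}\big).$$
*An $\varepsilon$-optimal joint policy can be found within the same bound on expected time. Under ETH, approximating the value is not NP-hard under polynomial-time reductions.*

**Proof.** Instances of size below $N_0$ are solved exhaustively. Otherwise, the replicated MDP has at most $N^K$ complete histories, so backward induction takes time $N^{O(K)}$. The other two parts take expected time polynomial in $N$ and $K$.

Apply Theorem 3 with error $\varepsilon/2$. The selected policy's deficit from $V_K$ is nonnegative and has mean at most $\varepsilon/2$. It is therefore at most $\varepsilon$ with probability at least $1/2$. Evaluate the policy, and repeat the simulation until this occurs.

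A polynomial-time reduction from 3SAT would give an algorithm for 3SAT with running time $\exp(s^{o(1)})$ on inputs of length $s$, contradicting ETH. □

## 4. Conclusion

For a fixed number of agents and a fixed additive error, transition independence gives an approximation algorithm that is subexponential in the number of joint histories. It needs no restriction on the bounded reward table and no mixing assumption. Under ETH, Theorem 1 shows that little more is possible. At every $K$, the algorithm returns both a joint policy and the upper bound $V_K$, so it certifies its own error.

Two questions remain. The upper and lower bounds differ by a factor of $\log\log\log N$ in the exponent of $N$, which comes from the ratio $\lambda$ in Lemma 5. We also do not obtain a subexponential bound in the size of a compact Markov description, even when time is the only external feature. Our guarantees are asymptotic, and we make no claim about practical running times.
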